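\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}

\title[A Short Proof of the Two-Choice Bound]{A Short Proof of the Two-Choice Bound for Homogeneous Mean-Field Bike-Sharing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A bike-sharing station fails its users when it is empty or full. Fricker and Gast studied a mean-field model with identical stations of capacity $K$, in which every user returns her bike to the less loaded of two random stations. They showed that the model has a unique fixed point. They also showed that the proportion of empty or full stations at this point is below $4\sqrt K\,2^{-K/2}$ when the number of bikes per station lies between $K/2+\lambda/\mu$ and $K-\log_2K-3+\lambda/\mu$, where $\lambda$ is the arrival rate at a station and $1/\mu$ is the mean trip time. We give a short, elementary and self-contained proof of the whole theorem. A rescaling expresses all fixed points by nested square roots, which gives existence, uniqueness and monotonicity together. One telescoping product then bounds both the empty and the full stations.
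\end{abstract}

\maketitle

\section{Introduction}

A trip in a bike-sharing system needs a bike at its origin and a free slot at its destination. Stations that are empty or full are therefore called \emph{problematic}. They appear even in a city with balanced demand, because random fluctuations drive the stock of each station towards its limits. An operator can respond by adjusting the fleet, by moving bikes, or by asking users to return them where they are needed.

Fricker and Gast \cite{FG} compared these options in a mean-field model with identical stations of capacity $K$. If destinations are uniform, the proportion of problematic stations at the fixed point is at least $2/(K+1)$. This analysis has been extended to inhomogeneous stations \cite{FGM} and to cities with a random geometry \cite{Mohamed}. The main theorem of \cite{FG}, numbered Theorem~2 there and here, concerns incentives. If all users choose the less loaded of two random stations, then the proportion falls below $4\sqrt K\,2^{-K/2}$ on an explicit interval of fleet sizes.

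For open systems with unbounded queues, the two-choice rule was analyzed in \cite{Mitz,VDK}, where the fixed point has a closed form. With finite capacity, \cite{FG} obtains it implicitly. The load is fixed, the first coordinate is left unknown, and an induction locates the roots of a sequence of polynomials. The performance bound comes from estimates on a narrow window of loads, whose two endpoints are then converted into fleet sizes. Both parts need the fleet size to increase with the load, which is asserted in \cite{FG} without proof. Fricker and Servel \cite[Lemma~2]{FS} supply this step by coupling finite systems and passing to the limit, and they refer to \cite{FG} for the root argument and the estimates. Together, these two papers give the simplest earlier proof that we know.

\smallskip
\textbf{Contributions} -- We prove the two-choice theorem, with the same constant and the same interval, by a shorter argument that relies on no result from these papers. It rests on two observations.

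The first is that multiplying the unknowns by the load removes the load from the balance equations. These can then be solved explicitly, starting from the full stations. The monotonicity is read from the solution, so neither the root argument nor the coupling is needed.

The second is that, at load at most one, the proportion of empty stations is at most $2^{-m}$, where $m$ is the mean number of bikes parked at a station. This inequality relates the performance directly to the fleet size, so the window of loads is not needed either. Applied at load one, it also controls the full stations.

As in \cite{FG}, the theorem is about the fixed point of the mean-field equation. We do not study the convergence of finite systems to this point, nor the separate model of \cite{FG} for redistribution by trucks.

\smallskip
\textbf{Organization of the Paper} -- Section~\ref{sec:model} sets up the equations. Section~\ref{sec:basic} briefly treats the model without incentives, as a benchmark. Section~\ref{sec:two}, which does not depend on it, contains the main theorem and its proof, followed by a comparison with the earlier proof. Section~\ref{sec:conclusion} summarizes the results.

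\section{System Model and Fixed-Point Equations}
\label{sec:model}

This section recalls the model of \cite{FG}. Throughout, $K\ge1$ is an integer and $\lambda$, $\mu$, $s$ are positive real numbers.

\subsection{Notation List}~

\begin{tabular}{@{}p{1cm}l@{}}
$K$ & Capacity of each station.\\
$s$ & Fleet size, in bikes per station.\\
$\lambda$ & Rate at which users come to a given station.\\
$1/\mu$ & Mean duration of a trip.\\
$u_k$ & Proportion of stations with at least $k$ bikes.\\
$y_k$ & Proportion of stations with exactly $k$ bikes, $y_k=u_k-u_{k+1}$.\\
$m$ & Parked bikes per station, $m=u_1+\dots+u_K=\sum_k ky_k$.\\
$\rho$ & Load, $\rho=\mu(s-m)/\lambda$.\\
$P$ & Proportion of problematic stations, $P=y_0+y_K$.
\end{tabular}

\subsection{The Mean-Field Model}

A user who finds a bike rides for an exponential time of mean $1/\mu$, and a user who finds none is lost. At the end of the ride, she samples $d$ stations uniformly and goes to the one with the fewest bikes. If it is full, she starts a new ride. The basic model has $d=1$ and the two-choice model has $d=2$.

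A \emph{profile} is a vector $u$ with $1=u_0\ge u_1\ge\dots\ge u_{K+1}=0$. The mean-field model is the following differential equation on the profiles with $m\le s$:
\begin{equation}\label{eq:ode}
\dot u_k=-\lambda(u_k-u_{k+1})+\mu(s-m)(u_{k-1}^d-u_k^d),\qquad 1\le k\le K.
\end{equation}
Thus a profile is a fixed point if and only if, for some $\rho\ge0$,
\begin{align}
y_k&=\rho\,(u_{k-1}^d-u_k^d),\qquad 1\le k\le K,\label{eq:balance}\\
s&=m+\rho\lambda/\mu.\label{eq:fleet}
\end{align}
In fact $\rho>0$, since $\rho=0$ would give $m=0$ and then $s=0$.

\section{Basic Model and Best Fleet Size}
\label{sec:basic}

For comparison, we first recall Theorem~1 of \cite{FG}, with a brief proof. The parameter $\ln\rho$ used below also appears in \cite{Mohamed}.

\begin{theorem}[Fricker and Gast]\label{th:one}
Let $d=1$ and $K\ge2$, and put $s_0=K/2+\lambda/\mu$. For every $s>0$, Equation~\eqref{eq:ode} has a unique fixed point. Its proportion $P(s)$ of problematic stations has the following properties.
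\begin{itemize}
\item[(i)] $P(s)\ge2/(K+1)$, with equality exactly at $s=s_0$. Moreover, $P(s)\to1$ as $s\to0$ or $s\to\infty$.
\item[(ii)] The minimum flattens as $K$ grows: $0<P''(s_0)\le48/K^3$ for all $\lambda$ and $\mu$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:balance}, $y_k$ is proportional to $\rho^k$. With $\rho=e^\theta$, Equation~\eqref{eq:fleet} gives $ds/d\theta=\sigma^2+\rho\lambda/\mu>0$, where $\sigma^2$ is the variance of the distribution $y$. So $s$ increases from $0$ to $\infty$ with $\rho$, and there is exactly one fixed point for each $s$. At the two ends, $y$ concentrates on $0$ or on $K$, so $P\to1$.

Since $(1-\rho^k)(1-\rho^{K-k})\ge0$, we have $y_k+y_{K-k}\le y_0+y_K$. Summing over $0\le k\le K$ gives $2\le(K+1)P$. Equality holds exactly when $\rho=1$, that is, when $s=s_0$.

At $\theta=0$ the variance is $\sigma_0^2=K(K+2)/12$, and
\[
P=\frac{2\cosh(K\theta/2)}{\sum_{k=0}^K\cosh((k-K/2)\theta)}
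=\frac{2+(K^2/4-\sigma_0^2)\theta^2}{K+1}+O(\theta^4).
\]
Hence $P''(s_0)=\frac{K(K-1)}{3(K+1)}(\sigma_0^2+\lambda/\mu)^{-2}$, which lies in $(0,48/K^3]$.
\end{proof}

\section{Incentives and the Two-Choice Bound}
\label{sec:two}

In this section, all users follow the two-choice rule.

\subsection{The Fixed Point and Its Analysis}

When $d=2$, the system \eqref{eq:balance} has two equivalent forms. Factoring the right-hand side gives
\begin{equation}\label{eq:ratio}
y_k=\rho\,(u_{k-1}+u_k)\,y_{k-1},\qquad 1\le k\le K.
\end{equation}
Summing the equations of index larger than $k$ gives
\begin{equation}\label{eq:tail}
u_{k+1}=\rho\,(u_k^2-u_K^2),\qquad 0\le k\le K.
\end{equation}
If a profile solves them with $\rho>0$, then every $y_k$ is positive. Indeed, by \eqref{eq:ratio}, $y_0=0$ would force all the $y_k$ to vanish, and $y_{k-1}>0$ implies $y_k>0$.

\begin{theorem}[Fricker and Gast]\label{th:two}
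Let $d=2$. For every $s>0$, Equation~\eqref{eq:ode} has a unique fixed point. If
\[
K/2+\lambda/\mu\le s\le K-\log_2K-3+\lambda/\mu,
\]
then this fixed point satisfies $y_0+y_K<4\sqrt K\,2^{-K/2}$.
\end{theorem}

\begin{proof}
\emph{Step 1: existence and uniqueness.} Put $v_k=\rho u_k$ and $z=v_K>0$. Multiplied by $\rho$, Equation~\eqref{eq:tail} reads
\begin{equation}\label{eq:roots}
v_{K+1}=0,\qquad v_k=\sqrt{z^2+v_{k+1}},\qquad 0\le k\le K.
\end{equation}
Conversely, for any $z>0$, this recursion iterates an increasing map and yields $0<z=v_K<\dots<v_0$. Then $\rho=v_0$ and the profile $u_k=v_k/v_0$ solve \eqref{eq:tail}. The solutions of \eqref{eq:balance} with $\rho>0$ are therefore in bijection with the numbers $z>0$.

By \eqref{eq:roots}, each of $v_0,\dots,v_K$ increases continuously and strictly from $0$ to $\infty$ with $z$. By \eqref{eq:ratio}, the ratios $y_k/y_{k-1}=v_{k-1}+v_k$ increase too. So, for $z<z'$, the quotient $y_k(z')/y_k(z)$ increases with $k$. The differences $y_k(z')-y_k(z)$ thus change sign only from negative to positive. Their total is zero, so their tail sums are nonnegative: \emph{each $u_k$ is nondecreasing in $z$}.

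It follows that $m+\rho\lambda/\mu$ is continuous and strictly increasing in $z$. It runs from $0$ to $\infty$, because $\rho$ does and $0\le m\le Ku_1\le K\rho$. Hence \eqref{eq:fleet} holds for exactly one $z$.

\smallskip
\emph{Step 2: loads at most one.} If $\rho\le1$, then $u_{k+1}\le u_k^2$ by \eqref{eq:tail}. Since $1+x\ge2^x$ on $[0,1]$,
\[
1-u_{k+1}\ge(1-u_k)(1+u_k)\ge(1-u_k)\,2^{u_k}.
\]
Chaining these inequalities for $k=1,\dots,K$ gives $1\ge(1-u_1)2^m$, that is,
\begin{equation}\label{eq:key}
y_0\le2^{-m}.
\end{equation}

\smallskip
\emph{Step 3: load one.} Mark with a star the solution of \eqref{eq:balance} with $\rho=1$. Equation~\eqref{eq:tail} at $k=0$ gives $(u_K^*)^2=y_0^*$. Equation~\eqref{eq:ratio} gives $y_k^*\le2^ky_0^*$, so $1\le2^{K+1}y_0^*$ and, crudely, $u_K^*\ge e^{-K}$. Taking $j$ square roots by means of $u_k^*\ge\sqrt{u_{k+1}^*}$, we get $u_{K-j}^*\ge e^{-K/2^j}\ge1-K/2^j$. Therefore
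\begin{equation}\label{eq:mean}
K-m^*=\sum_{j=0}^{K-1}(1-u_{K-j}^*)\le\sum_{j\ge0}\min\Big(1,\frac K{2^j}\Big)\le\lceil\log_2K\rceil+2<\log_2K+3.
\end{equation}

\smallskip
\emph{Conclusion.} Let $s\le K-\log_2K-3+\lambda/\mu$. By \eqref{eq:mean}, $s<m^*+\lambda/\mu$. Step~1 then shows that $z<z^*$, so $\rho<1$ and $y_K=u_K\le u_K^*$. Also $m>s-\lambda/\mu$ by \eqref{eq:fleet}. Applying \eqref{eq:key} to the fixed point and to the starred solution gives
\begin{equation}\label{eq:final}
y_0\le2^{-(s-\lambda/\mu)},\qquad y_K\le\sqrt{y_0^*}\le2^{-m^*/2}<\sqrt{8K}\,2^{-K/2}.
\end{equation}
If moreover $s\ge K/2+\lambda/\mu$, then $y_0+y_K<(1+\sqrt{8K})\,2^{-K/2}<4\sqrt K\,2^{-K/2}$.
\end{proof}

\subsection{Consequences for the Performance}

The bounds \eqref{eq:final} hold for all $0<s\le K-\log_2K-3+\lambda/\mu$, so they say a little more than Theorem~\ref{th:two}. In this range, each additional bike per station halves the bound on the proportion of empty stations. Since $1+\sqrt8<4$, the lower end of the interval in the theorem can also be moved down to $(K-\log_2K)/2+\lambda/\mu$.

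For example, take $K=30$ and $\lambda/\mu=1$. For $12\le s\le23$, the bounds give $P<2^{-11}+\sqrt{240}\cdot2^{-15}<10^{-3}$. Without incentives, Theorem~\ref{th:one} gives $P\ge2/31$ for every fleet size.

\subsection{Relation to the Earlier Proof}

Several ingredients are taken from \cite{FG}: the reduction to a first-order recursion, the inequality $u_{k+1}\le u_k^2$, and the plan of bounding $m$ from below at load one by a truncated geometric sum. Iterated square roots occur in \cite[Lemma~6]{FS}, where they give a lower bound on $m$ for a prescribed load $\rho\ge1$. The sign argument in Step~1 is the classical proof that the likelihood ratio order implies the stochastic order, see \cite[Section~1.C]{SS}. The product in Step~2 is an inequality version of Euler's identity $(1-x)\prod_{k\ge0}(1+x^{2^k})=1$, valid for $|x|<1$.

To our knowledge, the exact parametrization \eqref{eq:roots} and the inequality \eqref{eq:key} are new for this model. They remove the following parts of the earlier proof.
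\begin{itemize}
\item The induction on the roots of iterated polynomials, which solves \eqref{eq:balance} for a given load, is replaced by the formula \eqref{eq:roots}.
\item The coupling of finite systems and the limit in the number of stations are replaced by the identity $y_k/y_{k-1}=v_{k-1}+v_k$.
\item Three estimates are replaced by \eqref{eq:key}. These are the bound $\rho-u_1\le K2^{-K}$, obtained from an implicit inequality, the bound on $P$ over the window $1-2^{-K/2}\le\rho\le1$, and the bound on a sum of terms $\exp(-2^i)$ at the left end of this window.
\end{itemize}

\section{Conclusion and Future Work}
\label{sec:conclusion}

The fixed points of the homogeneous two-choice model form an explicit increasing family, indexed by $z=\rho y_K$. The theorem of Fricker and Gast follows from this description, the inequality $y_0\le2^{-m}$ for $\rho\le1$, and one geometric sum. Table~\ref{tab:summary} collects the bounds proved above.

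\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Model & Bound at the fixed point & Fleet size\\\hline
Basic ($K\ge2$) & $P\ge2/(K+1)$ & all $s>0$\\\hline
Two-choice & $P<4\sqrt K\,2^{-K/2}$ & $K/2\le s-\lambda/\mu\le K-\log_2K-3$\\\hline
Two-choice & $P<2^{\lambda/\mu-s}+\sqrt{8K}\,2^{-K/2}$ & $s-\lambda/\mu\le K-\log_2K-3$\\\hline
\end{tabular}
\smallskip
\caption{Bounds on the proportion $P$ of problematic stations.}
\label{tab:summary}
\end{table}

The rescaling in Step~1 works because the right-hand side of \eqref{eq:balance} is homogeneous of degree two in $u$. This property is lost when only a fraction of the users follow the rule. It would be interesting to find an equally direct performance bound in that case.

\end{document}
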